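\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\br}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\onebf}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Sharp Step Sizes and Worst-Case Rates for Bregman Douglas-Rachford Splitting under Relative Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the constant step sizes $\gamma$ for which the Bregman Douglas-Rachford splitting (BDRS) method is guaranteed to minimize a sum $f+g$ of convex functions under relative smoothness. The kernel is a Legendre function with finite-valued conjugate, $g$ is treated first, and a minimizer is assumed to exist. For relaxation $\lambda\in(0,2]$ and relative smoothness constants $L_g<\infty$ and $L_f\le\infty$, the condition is $\gamma\max\{L_g,(\lambda-1)_+L_f\}\le1$. When it holds, the objective errors are summable. When it fails, we construct an attracting cycle in two variables for the Boltzmann-Shannon entropy. In particular, the step size $1/L$ of Ma, Xiao and Zhao for Bregman Peaceman-Rachford splitting cannot be enlarged. For $\lambda=1$, general convex $f$ and $\gamma L_g\le1$, we also show that the worst-case error of the last iterate is exactly $\gamma^{-1}\prod_{i=1}^N\max\{i/(i+1),\gamma L_g\}$ times the initial Bregman distance. The entropy kernel in dimension $N+3$ approaches this bound.
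\end{abstract}

\section{Introduction}

This paper concerns the step size of the Douglas-Rachford splitting method (DRS) for the monotone inclusion $0\in A(x)+B(x)$. In the Euclidean setting, DRS converges for every step size whenever a solution exists \cite{LM79,BC17}. Ma, Xiao and Zhao \cite{MXZ25} replaced the Euclidean distance by the Bregman distance $D_h$ of a Legendre function $h$. We study their methods for the convex minimization problem
\begin{equation}\label{prob}
F^*:=\min_{x\in\dom h}\ F(x),\qquad F:=f+g,
\end{equation}
with $A=\partial f$ and $B=\partial g$. Given a constant step size $\gamma>0$ and a relaxation parameter $\lambda\in(0,2]$, the iteration is
\begin{subequations}\label{alg}
\begin{align}
x^k&:=\argmin_x\ g(x)+\frac1\gamma D_h(x,z^k),\\
y^k&:=\argmin_y\ f(y)+\frac1\gamma D_h\big(y,\nabla h^*(2\nabla h(x^k)-\nabla h(z^k))\big),\\
z^{k+1}&:=\nabla h^*\big(\nabla h(z^k)+\lambda(\nabla h(y^k)-\nabla h(x^k))\big).
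\end{align}
\end{subequations}
In terms of the Bregman reflection and Mann operators of \cite{MXZ25}, this is $z^{k+1}=M^h_{1-\lambda/2}(R^h_{\gamma A}R^h_{\gamma B})(z^k)$. The case $\lambda=1$ is Bregman Douglas-Rachford splitting (BDRS), and $\lambda=2$ is Bregman Peaceman-Rachford splitting (BPRS). For the entropy kernel, BDRS is dual to the alternating direction exponential multiplier method (ADEMM).

The only convergence theorem with a constant step size in \cite{MXZ25} is Theorem A.1. It treats BPRS when $f$ and $g$ are $L$-smooth relative to $h$ and $\gamma\le1/L$. The theorem for BDRS (Theorem B.1) uses diminishing step sizes and bounded subgradients. For two smooth functions, the Euclidean versions of both methods need no restriction on $\gamma$. One may therefore suspect that the bound $1/L$ comes from the proof. We show that it comes from the method, and we find the corresponding bound for every $\lambda$.

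{\bf Our contributions.} Let $h^*$ be finite-valued, let \eqref{prob} have a solution $x^*$, and let $g$ and $f$ be smooth relative to $h$ with constants $L_g<\infty$ and $L_f\le\infty$. Here $L_f=\infty$ means that no smoothness is required of $f$. With the convention $0\cdot\infty=0$, put
\begin{equation}\label{omega}
\omega:=\gamma\max\{L_g,\ (\lambda-1)_+L_f\}.
\end{equation}
\begin{enumerate}[(i)]
\item For all parameters with $\omega>1$, we construct $f$ and $g$ of two variables for which \eqref{alg} with the entropy kernel has an attracting cycle. Every period $T\ge2$ with $T/(T-1)<\omega$ occurs. No period with $T/(T-1)>\omega$ occurs, whatever the kernel and the dimension.
\item We prove that the errors $F(y^k)-F^*$ are summable if $\omega\le1$. The iterates then converge if there is an interior solution or if $h$ is the entropy. Thus $\omega\le1$ is the exact condition. For BDRS it involves only the function treated first, and exchanging $f$ and $g$ can turn convergence into cycling.
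\item For BDRS with $L_f=\infty$ and $\gamma L_g\le1$, we prove that
\[
F(y^N)-F^*\le\frac{D_h(x^*,x^0)}{\gamma}\prod_{i=1}^N\max\Big\{\frac{i}{i+1},\ \gamma L_g\Big\}.
\]
The constant is the best possible for each $N$ and each such $\gamma$, already for the entropy on $\br_+^{N+3}$. It equals $1/(N+1)$ for $\gamma L_g\le1/2$, is $O(1/N)$ for fixed $\gamma L_g<1$, and does not decay at $\gamma L_g=1$. For $\gamma L_g>1$, no finite constant is valid, even for the best of $y^0,\dots,y^N$.
\end{enumerate}

{\bf Organization.} Section \ref{sec:prelim} fixes the setting, reviews existing results and gives an interpolation lemma. Section \ref{sec:range} determines the step size range, and Section \ref{sec:rate} the worst-case rate. Section \ref{sec:conclusion} concludes. The examples are constructed in the main text, and the matching positive results are proved in the appendix.

\section{Preliminaries and Existing Results}\label{sec:prelim}

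Let $h$ be a Legendre function on $\br^n$ \cite{Roc70}, and let $\Omega$ be the interior of $\dom h$. For a function $\varphi$ that is differentiable at $x$, we write $D_\varphi(w,x):=\varphi(w)-\varphi(x)-\langle\nabla\varphi(x),w-x\rangle$. The \emph{entropy} is $h(x)=\sum_ix_i(\log x_i-1)$ with $\dom h=\br^n_+$ and $0\log0=0$. For this kernel, $\nabla h(x)=\log x$ and $\nabla h^*(u)=e^u$. Functions of vectors are taken componentwise.

\begin{definition}[\cite{BBT17,LFN18}]
A convex function $\varphi$ is $L$-smooth relative to $h$ if it is finite on $\dom h$, differentiable on $\Omega$, and $D_\varphi(w,x)\le LD_h(w,x)$ for all $w\in\dom h$ and $x\in\Omega$.
\end{definition}

\begin{assumption}\label{ass}
The kernel $h$ is Legendre and $\dom h^*=\br^n$. The functions $f$ and $g$ are proper, closed and convex, and $\dom f\cap\Omega\neq\emptyset$. The function $g$ is $L_g$-smooth relative to $h$ with $0<L_g<\infty$. Either $L_f=\infty$, or $f$ is $L_f$-smooth relative to $h$ with $0<L_f<\infty$.
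\end{assumption}

The condition on $h^*$ makes the Bregman reflections defined everywhere. It also makes $h$ supercoercive, so both subproblems in \eqref{alg} have solutions. By the subdifferential sum rule and essential smoothness, these solutions lie in $\Omega$, and hence they are unique.

In all proofs we replace $(f,g)$ by $(\gamma f,\gamma g)$. The step size is then $1$, and the smoothness constants are
\[
a:=\gamma L_g,\qquad b:=\gamma L_f.
\]
Let $p^k=\nabla h(z^k)$, $u^k=\nabla h(x^k)$ and $v^k=\nabla h(y^k)$. By the optimality conditions of the subproblems, \eqref{alg} is equivalent to the linear relations
\begin{equation}\label{mirror}
p^k=u^k+s^k,\qquad v^k=u^k-s^k-t^k,\qquad p^{k+1}=p^k-\lambda(s^k+t^k),
\end{equation}
together with $s^k=\nabla g(x^k)$ and $t^k\in\partial f(y^k)$. To build an example, we first solve \eqref{mirror} and then find functions with the required gradients.

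\subsection{Existing Results}

Bregman variants of the two splitting methods were also considered by Niwa and Kleijn \cite{NK18}. Recent work on the convergence of BDRS has concentrated on matrix scaling and optimal transport (OT). Ma found a cycle for a $36\times6$ matrix (see the account in \cite{Lem26}). Lemley \cite{Lem26} gave computer-assisted proofs of attracting cycles for $4\times3$ and $3\times4$ matrices, and proved convergence for positive matrices with two rows, two columns, or cross-ratios at most $43$. Both functions in those problems contain indicators of affine constraints. These examples therefore do not decide what happens under relative smoothness.

In the Euclidean case with $g$ smooth, Davis and Yin \cite[Theorem 3.2]{DY17} proved the bound $F(y^N)-F^*\le D_h(x^*,x^0)/(\gamma(N+1))$ for $\gamma L_g$ below a constant close to $1.247$. Liu and Hu \cite{LH26} found the sharp bound, in terms of the initial state $z^0$, for $\gamma L_g\le2\sqrt2-1$. Theorem \ref{thm:rate} shows that for the entropy and $N\ge1$, the bound of Davis and Yin holds in all dimensions if and only if $\gamma L_g\le1/2$. A sharp restriction $\gamma<1/L$ is known for Euclidean DRS when the second function is nonconvex \cite{TP20}. All functions in our examples are convex.

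For Bregman gradient methods, Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB22} obtained tight lower bounds by designing the kernel together with the objective. Aguirre and Ostrovskii \cite{AO26} proved an $\Omega(1/N)$ lower bound for the entropy itself. These results concern gradient oracles, whereas \eqref{alg} uses two proximal maps.

\subsection{Interpolation for the Entropy Kernel}

Our smooth functions are right Bregman-Moreau envelopes \cite{BDL18}, as in \cite{AO26}. Lemma \ref{lem:interp} is a strict version of the interpolation result of Dragomir \cite[Chapter 5]{Dra21}; see also \cite[Section 5]{AO26}. We prove it because we need the local formula for the gradient.

\begin{definition}
Let $\ell>0$. For a finite family of pairs $(u^j,s^j)\in\br^n\times\br^n$, put
\[
\xi^j:=e^{u^j-s^j/\ell},\qquad \Gamma_{ij}:=\langle e^{s^j/\ell}-\onebf,\ \xi^i-\xi^j\rangle.
\]
The family is $\ell$-admissible if there are numbers $c_j$ with $c_i-c_j>\Gamma_{ij}$ for all $i\ne j$.
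\end{definition}

\begin{lemma}\label{lem:interp}
Let $h$ be the entropy and let $(u^j,s^j)_j$ be $\ell$-admissible. Then there is a closed convex function $\varphi$, $\ell$-smooth relative to $h$, such that for every $j$,
\begin{equation}\label{local}
\nabla\varphi(x)=s^j+\ell(\log x-u^j)\quad\text{for all $x$ near }e^{u^j}.
\end{equation}
Moreover, $\varphi=\ell h-\psi$ with $\psi$ convex and Lipschitz on $\br^n$.
\end{lemma}

\begin{proof}
For a probability vector $\pi$, let $\xi_\pi=\sum_j\pi_j\xi^j$ and $c_\pi=\sum_j\pi_jc_j$. Define
\begin{equation}\label{envelope}
\varphi(x):=\ell\min_\pi\ \{c_\pi+D_h(x,\xi_\pi)\}.
\end{equation}
This function is convex because the Kullback-Leibler divergence $D_h$ is jointly convex. We have $\varphi=\ell h-\psi$, where $\psi(x)=\ell\max_\pi\{\langle x,\log\xi_\pi\rangle-\langle\onebf,\xi_\pi\rangle-c_\pi\}$ is convex and Lipschitz. Hence $\varphi$ is closed. The convex functions $\varphi$ and $\psi$ have a differentiable sum on $\Omega$, so both are differentiable there. Furthermore, $\ell D_h-D_\varphi=D_\psi\ge0$.

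The expression in braces in \eqref{envelope} is convex in $\pi$. Its derivative at the $j$-th vertex in the direction of the $i$-th vertex is $c_i-c_j-\langle x/\xi^j-\onebf,\xi^i-\xi^j\rangle$. At $x=e^{u^j}$ this equals $c_i-c_j-\Gamma_{ij}>0$. The $j$-th vertex is therefore optimal for all $x$ near $e^{u^j}$. For such $x$ we have $\varphi(x)=\ell(c_j+D_h(x,\xi^j))$, which gives \eqref{local}.
\end{proof}

Note that $\Gamma_{ij}$ is a sum of contributions of the individual coordinates. This gives the following rules.

\begin{lemma}\label{lem:rules}
\begin{enumerate}[(i)]
\item If $u^j$ are distinct real numbers and $0<\varepsilon<\ell$, then $(u^j,\varepsilon u^j)_j$ is $\ell$-admissible.
\end{enumerate}
Now let a family $(u^j,s^j)_j$ depend on a parameter $K\to\infty$, with its first coordinate independent of $K$. It is $\ell$-admissible for all large $K$ in each of the following cases.
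\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item The first coordinate is $\ell$-admissible, and the contribution of the other coordinates to every $\Gamma_{ij}$ tends to $0$.
\item There are two coordinates. The first is $\ell$-admissible after the index $j=0$ is deleted. In the second, $s^0_2=1$ and $u^0_2\to+\infty$, while $s^j_2=0$ and $u^j_2\to-\infty$ for $j\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $\xi^j$ are distinct, and $e^{s^j/\ell}=(\xi^j)^r$ with $r=\varepsilon/(\ell-\varepsilon)>0$. Take for $c_j$ the value at $\xi^j$ of the strictly convex function $\xi^{r+1}/(r+1)-\xi$.

(ii) Keep the numbers $c_j$ of the first coordinate. The finitely many strict inequalities persist.

(iii) For $j\ne0$, the second coordinate contributes nothing to $\Gamma_{ij}$. Keep the numbers $c_j$, $j\ne0$, of the first coordinate, and fix $c_0>\max_{j\ne0}(c_j+\Gamma_{0j})$. These numbers do not depend on $K$. The remaining inequalities hold for large $K$, because $\Gamma_{i0}\to-\infty$ for $i\neq0$.
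\end{proof}

\section{The Step Size Range of BDRS and BPRS}\label{sec:range}

In this section, we show that $\omega\le1$ is the exact condition for guaranteed convergence. We first state the positive result, whose proof is in Appendix \ref{app:conv}.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold, let $\lambda\in(0,2]$ and $\omega\le1$, and let $x^*$ solve \eqref{prob}. Then for every $z^0\in\Omega$,
\[
\min\{\lambda,1\}\sum_{k=0}^\infty\big(F(y^k)-F^*\big)\le\Big(\frac1\gamma+L_g\Big)D_h(x^*,x^0).
\]
If in addition $x^*\in\Omega$ or $h$ is the entropy, then $x^k$ and $y^k$ converge to a common solution of \eqref{prob}.
\end{theorem}

Every $\omega>1$ exceeds $T/(T-1)$ for some $T$. The next theorem therefore covers all remaining parameters. (If $L_f=\infty$, apply it with a sufficiently large finite $L_f$.)

\begin{theorem}\label{thm:cycle}
Let $\gamma,L_f,L_g\in(0,\infty)$ and $\lambda\in(0,2]$, and let $T\ge2$ be an integer with $\omega>T/(T-1)$. Let $h$ be the entropy on $\br^2_+$. Then there are $f$ and $g$ satisfying Assumption \ref{ass} with these constants, such that \eqref{prob} has a solution in $\Omega$ and \eqref{alg} has an orbit of least period $T$. This orbit attracts all $z^0$ in a nonempty open set. For these $z^0$, neither $x^k$ nor $y^k$ converges, and $\limsup_kF(y^k)>F^*$.
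\end{theorem}

The first coordinate of the orbit follows a convergent run and is reset once per period. This reset is incompatible with the convexity of one of the two functions. The second coordinate repairs that function by rule (iii) of Lemma \ref{lem:rules}, and is negligible for the other function by rule (ii). The condition $\omega>T/(T-1)$ allows it to do both.

\begin{proof}
Indices are taken modulo $T$. We call a real-valued $T$-periodic solution of \eqref{mirror} a \emph{scalar orbit}. Scalar orbits form a linear space. It contains the constant orbits $u=v=p\equiv\theta$, $s=t\equiv0$. It also contains the \emph{pulse}, which has $(u^0,s^0,v^0,t^0)=(1,-1,1,1)$ and all other entries, including all $p^k$, equal to zero. Put $\eta=1/(T-1)$. By hypothesis, one of the following holds:
\[
\text{Case I: }\ a>1+\eta,\qquad\qquad\text{Case II: }\ (\lambda-1)b>1+\eta.
\]

\emph{Step 1: the first coordinate.} Fix $0<\varepsilon<\min\{a,b,1\}$, and let $\rho=1-2\lambda\varepsilon/(1+\varepsilon)^2\in(0,1)$. Set $p^k=\rho^k$ for $1\le k\le T$, so that $p^0=\rho^T$. For $1\le k\le T-1$, set
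\[
u^k=\frac{\rho^k}{1+\varepsilon},\qquad s^k=\varepsilon u^k,\qquad v^k=\frac{(1-\varepsilon)\rho^k}{(1+\varepsilon)^2},\qquad t^k=\varepsilon v^k.
\]
Then \eqref{mirror} holds for these $k$. With $d=(\rho-\rho^T)/\lambda$, the relations \eqref{mirror} for $k=0$ read
\[
s^0=\rho^T-u^0,\qquad v^0=u^0+d,\qquad t^0=v^0-\rho^T-2d,
\]
and they leave one free parameter.

In Case I, choose $u^0=\rho^T/(1+\varepsilon)$, so that $s^0=\varepsilon u^0$. By Lemma \ref{lem:rules}(i), the full family $(u^k,s^k)_k$ is $a$-admissible, and $(v^k,t^k)_{k\ne0}$ is $b$-admissible.

In Case II, choose $v^0=(\rho^T+2d)/(1-\varepsilon)$, so that $t^0=\varepsilon v^0$. Since $\lambda\le2$, we have $v^0>\rho>v^k$ for $k\ne0$. Hence the full family $(v^k,t^k)_k$ is $b$-admissible, and $(u^k,s^k)_{k\ne0}$ is $a$-admissible.

\emph{Step 2: the second coordinate in Case I.} Consider the scalar orbit with $t\equiv0$, $s^0=-1$, $p^0=-2$ and
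\[
s^k=\eta,\qquad p^k=-2+\lambda\big(1-(k-1)\eta\big),\qquad1\le k\le T-1.
\]
It has $u^0=-1$ and $v^0=0$. For $k\ne0$ we have $p^k\le0$, so $u^k\le-\eta$ and $v^k\le-2\eta$. The number $u^i+(s^j-s^i)/a$ is at most $-\eta$ if $i\ne0$, and at most $-1+(1+\eta)/a<0$ if $i=0$. After adding a constant orbit with small $\theta>0$, we therefore have
\begin{equation}\label{caseI}
v^0>0>v^k\quad(k\ne0),\qquad u^i+(s^j-s^i)/a<0\quad\text{for all }i,j.
\end{equation}
We take $K$ times this orbit plus the pulse as the second coordinate.

The planar family $(v^k,t^k)_k$ now satisfies Lemma \ref{lem:rules}(iii) with $\ell=b$. For the family $(u^k,s^k)_k$ with $\ell=a$, \eqref{caseI} shows that $e^{s^j_2/a}\xi^i_2\to0$ for all $i,j$. Since $s^1_2>0$, we also have $\xi^i_2\to0$. Thus Lemma \ref{lem:rules}(ii) applies.

\emph{Step 3: the second coordinate in Case II.} Consider the scalar orbit with $s\equiv0$ and
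\[
t^k=\eta\ \ (0\le k\le T-2),\qquad t^{T-1}=-1,\qquad u^k=p^k=-\lambda k\eta\ \ (0\le k\le T-1).
\]
It has $v^k\le-\eta$ for $k\le T-2$, and $v^{T-1}=1-\lambda$. The number $v^i+(t^j-t^i)/b$ is at most $-\eta$ if $i\ne T-1$, and at most $1-\lambda+(1+\eta)/b<0$ if $i=T-1$. After adding a constant orbit with small $\theta>0$, we have
\[
u^0>0>u^k\quad(k\ne0),\qquad v^i+(t^j-t^i)/b<0\quad\text{for all }i,j.
\]
We take $K$ times this orbit minus the pulse as the second coordinate. Then $(u^k,s^k)_k$ satisfies Lemma \ref{lem:rules}(iii) with $\ell=a$. Since $t^0_2=K\eta-1>0$ for large $K$, the argument of Step 2 shows that $(v^k,t^k)_k$ satisfies Lemma \ref{lem:rules}(ii) with $\ell=b$.

\emph{Step 4: the functions.} In either case, fix $K$ so large that $(u^k,s^k)_k$ is $a$-admissible and $(v^k,t^k)_k$ is $b$-admissible, and that neither $u^k$ nor $v^k$ is constant in $k$. Lemma \ref{lem:interp} gives $g$ and $f$ with $\nabla g(e^{u^k})=s^k$ and $\nabla f(e^{v^k})=t^k$. Hence $z^k=e^{p^k}$ is an orbit of \eqref{alg}. Its first coordinate shows that the least period is $T$.

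The function $F$ is $(a+b)h$ minus a Lipschitz function. It is therefore coercive and attains its minimum. The minimizers lie in $\Omega$, because $h$ has slope $-\infty$ when one moves from the boundary into $\Omega$. By \eqref{local}, $F$ is strictly convex near each $y^k=e^{v^k}$. So if some $y^k$ is a minimizer, it is the only one. Since the $y^k$ are not all equal, $\max_kF(y^k)>F^*$.

\emph{Step 5: attraction.} Replace $p^k$ by $p^k+\zeta$ with $\zeta\in\br^2$ small. By \eqref{local}, the optimality conditions of the two subproblems are solved by
\[
u^k+\frac{\zeta}{1+a}\qquad\text{and}\qquad v^k+\frac{(1-a)\zeta}{(1+a)(1+b)}.
\]
The next state is therefore $p^{k+1}+q\zeta$, where
\[
q=1-\frac{\lambda(a+b)}{(1+a)(1+b)}\in(-1,1).
\]
All nearby orbits thus approach the cycle geometrically, and the remaining claims follow by continuity.
\end{proof}

\begin{example}
For BDRS with $a=b=3$, the following vectors, multiplied by $\log2$, solve \eqref{mirror} with period two:
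\[
\begin{array}{c|cccc}
k&u^k&s^k&v^k&t^k\\\hline
0&(0,-20)&(0,-33)&(6,10)&(-6,3)\\
1&(3,-53)&(3,30)&(-3,-83)&(3,0)
\end{array}
\]
A family of two pairs is admissible exactly when $-\Gamma_{01}-\Gamma_{10}>0$. For $(u^k,s^k)_k$ this number is $3-(2^{10}-2^{-11})(2^{-9}-2^{-63})>1$. For $(v^k,t^k)_k$ it is $-\frac74(2^8-2^{-4})+2^9-2^{-83}>63$. Formula \eqref{envelope} then gives $g$ and $f$.
\end{example}

\begin{remark}
The dimension in Theorem \ref{thm:cycle} is the smallest possible. If $n=1$, then $g'\circ\nabla h^*$ and $f'\circ\nabla h^*$ are nondecreasing and Lipschitz, hence cocoercive, and \eqref{mirror} is the Euclidean method for these two operators. Their reflections are averaged, so the method converges for all $\gamma>0$ and $\lambda\in(0,2]$ when there is a solution in $\Omega$ \cite{BC17}. The constant $T/(T-1)$ is also the smallest possible; see Theorem \ref{thm:period}.
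\end{remark}

\begin{remark}
For $\lambda=2$ and $L_f=L_g=L$, we have $\omega=\gamma L$. So \cite[Theorem A.1]{MXZ25} cannot be extended to any $\gamma>1/L$. For $\lambda=1$, we have $\omega=\gamma L_g$, and a small $L_f$ does not help. In particular, let $\gamma L_f\le1<\gamma L_g$. Theorem \ref{thm:cycle} gives a problem on which BDRS cycles. By Theorem \ref{thm:conv}, BDRS with the same step size converges on that problem from every initial point once $f$ and $g$ are exchanged.
\end{remark}

\subsection{Applications to ADEMM and Optimal Transport}

Take $f$ and $g$ from Theorem \ref{thm:cycle} with $\lambda=\gamma=1$, and consider
\begin{equation}\label{ineq}
\min_{t,s\in\br^2}\ f^*(t)+g^*(s),\quad\text{s.t.}\quad-t-s\le0.
\end{equation}
The objective is finite everywhere, since $f$ and $g$ are supercoercive. If $x^*\in\Omega$ minimizes $F$, then $(\nabla f(x^*),\nabla g(x^*))$ solves \eqref{ineq} with multiplier $x^*$. The ADEMM of \cite[Section 3.3]{MXZ25} minimizes $f^*(t)+g^*(s)+\langle x^k,e^{-t-s}\rangle$ over $t$ and then over $s$, and multiplies the multiplier $x^k$ by $e^{-t-s}$. By \eqref{mirror},
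\[
x^ke^{-t^k-s^k}=y^k\in\partial f^*(t^k),\qquad x^ke^{-t^k-s^{k+1}}=x^{k+1}\in\partial g^*(s^{k+1}).
\]
These are the optimality conditions of the two strictly convex subproblems. Hence ADEMM can cycle on a solvable, strictly feasible convex program with two linear inequality constraints. Rescaling gives such an example for any constant penalty parameter.

On the positive side, let $r$ and $c$ be positive marginals, and consider OT with a penalized column marginal:
\[
f(X)=\langle C,X\rangle+\mathbb{I}(X\onebf=r),\qquad g(X)=L\,D_h(X^\top\onebf,c),
\]
where $h$ is the entropy and $\mathbb I$ denotes an indicator function. The log-sum inequality gives $D_g(W,X)=LD_h(W^\top\onebf,X^\top\onebf)\le LD_h(W,X)$. By Theorem \ref{thm:conv}, BDRS converges for $\gamma\le1/L$, also when the solution has zero entries. The problem with two exact marginals is not covered.

\section{The Worst-Case Rate of BDRS}\label{sec:rate}

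In this section, $\lambda=1$ and $L_f=\infty$. For $0<a\le1$ and $N\ge0$, define
\begin{equation}\label{CN}
C_N(a):=\prod_{i=1}^N\max\Big\{\frac i{i+1},a\Big\}=\max_{0\le m\le N}\frac{(m+1)a^m}{N+1}.
\end{equation}
To see the second equality, choose $a$ in the first $m$ factors and $i/(i+1)$ in the others. Since $i/(i+1)$ increases, one of these choices gives the maximum in every factor.

\begin{theorem}\label{thm:rate}
Fix $\gamma,L_g>0$ and $N\ge0$. Consider BDRS on all instances, in all dimensions, that satisfy Assumption \ref{ass} with $L_f=\infty$, with all initial points and all solutions $x^*\ne x^0$. Then
\[
\sup\ \frac{\gamma\,(F(y^N)-F^*)}{D_h(x^*,x^0)}=
\begin{cases}C_N(\gamma L_g),&\gamma L_g\le1,\\+\infty,&\gamma L_g>1.\end{cases}
\]
The supremum does not change if $h$ is the entropy on $\br_+^{N+3}$, $f$ is a maximum of finitely many affine functions, and $x^*\in\Omega$. For $\gamma L_g>1$, it remains infinite when $F(y^N)$ is replaced by $\min_{k\le N}F(y^k)$.
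\end{theorem}

The upper bound is proved in Appendix \ref{app:rate}. That proof uses a few linear inequalities between the errors $\Phi_k=F(y^k)-F^*$, the numbers $\sigma_k=D_g(y^k,x^k)$, and $\Delta_k=D_h(y^k,x^k)-\sigma_k$. We now show that every solution of those inequalities gives an example for the entropy.

\begin{lemma}\label{lem:realize}
Let $a>0$ and $\kappa=1/a-1$. Let numbers $\Phi_k,\sigma_k,\Delta_k$ and $E_k:=\Phi_k+\Delta_k$, $0\le k\le N$, satisfy
\begin{equation}\label{LP}
\Phi_k,\ \sigma_k,\ E_k\ge0,\qquad\Delta_k\ge\kappa\sigma_k,\qquad\sum_{k=j+1}^l(E_k-\Phi_j)\le\sigma_j\quad(0\le j<l\le N).
\end{equation}
Let $h$ be the entropy on $\br^{N+3}_+$ and let $\delta>0$. Then there are a closed convex $g$ that is $a$-smooth relative to $h$, a maximum $f$ of finitely many affine functions, a solution $x^*\in\Omega$, an initial point and a number $K>0$, such that BDRS with $\gamma=1$ satisfies
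\[
F(y^k)-F^*\ge K\Phi_k\quad(0\le k\le N),\qquad0<D_h(x^*,x^0)\le K\Big(\delta+\sum_{k=0}^NE_k\Big).
\]
\end{lemma}

\begin{proof}
The choice $\Phi_k=N+1-k$, $\sigma_k=a/2$, $\Delta_k=1/2$ satisfies all of \eqref{LP} strictly. Adding a small multiple of it increases each $\Phi_k$ and changes $\sum_kE_k$ arbitrarily little. We may therefore assume that all inequalities in \eqref{LP} are strict.

\emph{Step 1: the orbit.} Label the coordinates by $\diamond$ and by the elements of $I=\{*,0,\dots,N\}$, and put $\Phi_*=0$. We choose positive numbers $P_k(i)$, for $0\le k\le N+1$ and $i\in I$, such that
\begin{subequations}
\begin{align}
&P_j(j)=2\sigma_j+\Delta_j,\qquad P_{j+1}(j)=\sigma_j&&(0\le j\le N),\label{P1}\\
&P_{k+1}(i)-P_k(i)<\Phi_i-E_k&&(0\le k\le N,\ i\ne k),\label{P2}\\
&P_0(*)<\delta+\textstyle\sum_{k=0}^NE_k.\label{P3}
\end{align}
\end{subequations}
The numbers in \eqref{P1} are positive because $\sigma_j+\Delta_j>\sigma_j/a>0$. We take $P_{j-1}(j),\dots,P_0(j)$, in this order, positive and large enough for \eqref{P2}. The remaining numbers are
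\[
P_{l+1}(j)=\sigma_j-\sum_{k=j+1}^l(E_k-\Phi_j+\tau)\quad(j<l\le N),\qquad P_k(*)=\tau+\sum_{l=k}^N(E_l+\tau).
\]
By the strict form of \eqref{LP}, they have the required properties for small $\tau>0$.

Fix $0<\varepsilon<a$ and $\rho=\varepsilon/(1+\varepsilon)$. For $i\in I$, define $p^0,\dots,p^{N+1}$ and $s^0,\dots,s^N$ by
\[
p^k_\diamond=(1+\varepsilon)\rho^k,\qquad s^k_\diamond=\varepsilon\rho^k,\qquad p^k_i=-KP_k(i),\qquad s^k_i=\begin{cases}-K\sigma_k,&i=k,\\0,&i\ne k.\end{cases}
\]
For $0\le k\le N$, let $u^k=p^k-s^k$, $v^k=p^{k+1}-s^k$ and $t^k=p^k-p^{k+1}-s^k$. Then \eqref{mirror} holds with $\lambda=1$. Put $x^k=e^{u^k}$ and $y^k=e^{v^k}$. Let $x^*$ have coordinates $\diamond$ and $*$ equal to $1$, and all other coordinates equal to $e^{-K}$. We write $y^*=x^*$, $u^*=\log x^*$ and $s^*=0$.

We have $v^k_\diamond=v^k_k=0$, and $v^k_i=-KP_{k+1}(i)$ for $i\in I\setminus\{k\}$. Hence, with $\mathbf e_i$ denoting the unit vectors, there is $\beta>0$ such that
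\begin{equation}\label{vertices}
y^i=\mathbf e_\diamond+\mathbf e_i+O(e^{-\beta K}),\qquad i\in I,\quad K\to\infty.
\end{equation}

\emph{Step 2: the function $g$.} We apply Lemma \ref{lem:rules}(ii) to $(u^k,s^k)_{k\in I}$ with $\ell=a$. In coordinate $\diamond$, the values of $u$ are $1,\rho,\dots,\rho^N,0$, and $s=\varepsilon u$. This coordinate is admissible by Lemma \ref{lem:rules}(i). Coordinate $*$ contributes nothing, since $s$ vanishes there. In a coordinate $j\in\{0,\dots,N\}$, we have $|e^{s^k_j/a}-1|\le1$ for all $k\in I$, and
\[
\xi^j_j=e^{-K(\Delta_j-\kappa\sigma_j)},\qquad\xi^*_j=e^{-K},\qquad\xi^k_j=e^{-KP_k(j)}\quad(k\ne j,*).
\]
All of these tend to zero. For large $K$, Lemma \ref{lem:interp} gives $g$ with $\nabla g(x^k)=s^k$ and $\nabla g(x^*)=0$. In particular, $x^*$ minimizes $g$.

\emph{Step 3: the function $f$.} Let
\[
f:=\max\{0,f_0,\dots,f_N\},\qquad f_k(x):=K\Phi_k+\langle t^k,x-y^k\rangle.
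\]
By \eqref{P1}, $t^k_k=-K\Delta_k$. Also $t^k_i=K(P_{k+1}(i)-P_k(i))$ for $i\in I\setminus\{k\}$. For these $i$ and large $K$, \eqref{vertices} and \eqref{P2} yield
\[
f_k(y^i)=K\big(E_k+P_{k+1}(i)-P_k(i)\big)+o(1)<K\Phi_i.
\]
Since $f_k(y^k)=K\Phi_k>0$, it follows that $f(y^k)=K\Phi_k$, $t^k\in\partial f(y^k)$ and $f(x^*)=0=\min f$.

Thus $x^k$ and $y^k$ are the BDRS iterates from $z^0=e^{p^0}$. The point $x^*$ minimizes both $f$ and $g$, so $F(y^k)-F^*\ge K\Phi_k$. Finally, coordinate $*$ contributes $KP_0(*)+O(1)$ to $D_h(x^*,x^0)$, and coordinate $\diamond$ contributes a constant. The other coordinates contribute $o(1)$, because there both points are exponentially small and have logarithms of order $K$. The last claim now follows from \eqref{P3}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
If $a>1$, then $\kappa<0$, and $\Phi_k=1$, $\Delta_k=-1$, $\sigma_k=-1/\kappa$ satisfy \eqref{LP} with $E_k=0$. Lemma \ref{lem:realize} gives $\min_{k\le N}F(y^k)-F^*\ge D_h(x^*,x^0)/\delta$, where $\delta>0$ is arbitrary.

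If $a\le1$, let $m$ attain the maximum in \eqref{CN} and put $r=N-m$. Take $\Delta_k=\kappa\sigma_k$ and
\[
(\Phi_k,\sigma_k)=\begin{cases}(1,\ 0),&k<r,\\(0,\ (m+1)a^{k-r+1}),&r\le k<N,\\((m+1)a^m,\ 0),&k=N.\end{cases}
\]
Then $E_k=(m+1)(1-a)a^{k-r}$ for $r\le k<N$, and hence
\begin{equation}\label{tails}
\sum_{k=l}^NE_k=(m+1)a^{l-r}\quad(r\le l\le N),\qquad\sum_{k=0}^NE_k=N+1.
\end{equation}
Only the last condition in \eqref{LP} needs checking. For $j\ge r$, it follows from \eqref{tails}. For $j<r$, the sum in \eqref{LP} is zero if $l<r$ or $l=N$. If $l=r+i-1$ with $1\le i\le m$, the sum equals
\[
(m+1)(1-a^i)-i=a^{i-m}\big[(m-i+1)a^{m-i}-(m+1)a^m\big],
\]
which is nonpositive by the choice of $m$. Lemma \ref{lem:realize} gives a ratio of at least $(m+1)a^m/(N+1+\delta)$. This tends to $C_N(a)$ as $\delta\to0$.
\end{proof}

\begin{remark}
For $a=\gamma L_g\le1$, the sharp bound can be written as
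\[
F(y^N)-F^*\le\frac{L_gD_h(x^*,x^0)}{N+1}\max_{0\le m\le N}(m+1)a^{m-1}.
\]
The first three terms in the maximum are $1/a$, $2$ and $3a$, and the terms with $m\ge1$ are nonincreasing when $a\le2/3$. So for $N\ge2$, the best constant step sizes are exactly $\gamma\in[1/(2L_g),2/(3L_g)]$. They give the bound $2L_gD_h(x^*,x^0)/(N+1)$. At $\gamma=1/L_g$ the error tends to zero on each instance, but the worst case is $L_gD_h(x^*,x^0)$ for every $N$. The instances that approach this value depend on $N$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

In this paper, we found the exact range of constant step sizes for BDRS, BPRS and their relaxations under relative smoothness. We also found the exact worst-case error of the last iterate of BDRS when only the first function is required to be smooth. The positive results hold for all Legendre kernels with finite-valued conjugate, and the entropy shows that they cannot be improved in this class. A particular kernel may allow larger steps, as the quadratic one does. We have not determined the exact last-iterate error for $\lambda\ne1$ or for a prescribed finite $L_f$, and our results do not address varying step sizes.

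\appendix

\section{The Convergence Analysis of Relaxed BDRS}\label{app:conv}

Throughout the appendix, Assumption \ref{ass} holds and $\gamma=1$. Put $H=h+g$ and
\[
D_f(w,y^k):=f(w)-f(y^k)-\langle t^k,w-y^k\rangle\ge0,\qquad\Delta_k:=D_h(y^k,x^k)-D_g(y^k,x^k).
\]
The number $F(y^k)+\Delta_k$ is the Bregman counterpart of the Douglas-Rachford envelope used in \cite{TP20}. For all $w\in\dom h\cap\dom f$, we have the two identities
\begin{align}
D_h(w,y^k)+D_f(w,y^k)&=D_h(w,x^k)-D_g(w,x^k)+F(w)-F(y^k)-\Delta_k,\label{I1}\\
D_H(w,x^{k+1})&=(1-\lambda)D_h(w,x^k)+D_g(w,x^k)+\lambda D_h(w,y^k)-R_k,\label{I2}
\end{align}
where
\[
R_k:=(1-\lambda)D_h(x^{k+1},x^k)+D_g(x^{k+1},x^k)+\lambda D_h(x^{k+1},y^k).
\]
Indeed, $v^k+t^k=u^k-s^k$ shows that the two sides of \eqref{I1} differ by a constant, and they agree at $w=y^k$. Likewise, $u^{k+1}+s^{k+1}=(1-\lambda)u^k+s^k+\lambda v^k$ shows that the two sides of \eqref{I2} differ by a constant on $\dom h$, and they agree at $w=x^{k+1}$. Combining the identities gives
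\begin{equation}\label{I3}
D_H(w,x^k)-D_H(w,x^{k+1})=\lambda\big(F(y^k)-F(w)+\Delta_k+G_k(w)\big)+R_k,
\end{equation}
where $G_k(w):=D_g(w,x^k)+D_f(w,y^k)\ge0$.

If $\lambda\le1$, then $R_k\ge\lambda D_h(x^{k+1},y^k)$. If $\lambda>1$ and $b<\infty$, we use \eqref{I1} at $w=x^{k+1}$ to eliminate $D_h(x^{k+1},x^k)$, and obtain
\begin{align*}
R_k={}&D_h(x^{k+1},y^k)-(\lambda-1)D_f(x^{k+1},y^k)+(2-\lambda)D_g(x^{k+1},x^k)\\
&+(\lambda-1)\big(F(x^{k+1})-F(y^k)-\Delta_k\big).
\end{align*}
Let $\mu=(\lambda-1)_+$ and $\nu=\min\{\lambda,1\}$, so that $\mu+\nu=\lambda$. Whenever $\omega<\infty$, the two cases together yield
\begin{equation}\label{I4}
\begin{aligned}
D_H(w,x^k)-D_H(w,x^{k+1})\ge{}&\nu\big(F(y^k)-F(w)+\Delta_k\big)+\mu\big(F(x^{k+1})-F(w)\big)\\
&+\nu D_h(x^{k+1},y^k)-\mu D_f(x^{k+1},y^k)+\lambda G_k(w).
\end{aligned}
\end{equation}
Terms with the factor $\mu$ are omitted when $\mu=0$.

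\subsection{Proof of Theorem \ref{thm:conv}}

Since $a\le1$, we have $\Delta_k\ge0$. If $\mu>0$, then $\nu=1$ and $\mu b\le1$. Hence the second line of \eqref{I4} is nonnegative in all cases. It follows that $D_H(w,x^k)$ is nonincreasing for every solution $w$. Summing \eqref{I4} at $w=x^*$ and using $D_H\le(1+a)D_h$ gives the stated estimate. The same sum shows that $F(x^k)\to F^*$ if $\mu>0$, and that $D_h(x^{k+1},y^k)\to0$ if $\mu=0$.

By \eqref{I1}, every solution $w$ satisfies
\begin{equation}\label{yx}
D_h(w,y^k)\le D_h(w,x^k)\le D_H(w,x^k).
\end{equation}
All $x^k$ and $y^k$ therefore lie in $\X=\{x\in\Omega:D_h(x^*,x)\le D_H(x^*,x^0)\}$. If $x^*\in\Omega$, then $h^*-\langle x^*,\cdot\rangle$ has compact sublevel sets. The set $\X$ is the image of one of them under the continuous map $\nabla h^*$, so it is a compact subset of $\Omega$. If $h$ is the entropy, then $\X$ is bounded, and $h$ is strongly convex on bounded subsets of $\br^n_+$. In both cases the closure $\overline\X$ is a compact subset of $\dom h$, and the following hold:
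\begin{enumerate}[(a)]
\item if $x_k\in\X$ and $x_k\to\bar x$, then $D_h(\bar x,x_k)\to0$;
\item if $w_k\in\overline\X$, $x_k\in\X$ and $D_h(w_k,x_k)\to0$, then $w_k-x_k\to0$.
\end{enumerate}

Let $\bar x$ be a cluster point of $x^k$. If $\mu>0$, then $F(x^k)\to F^*$. If $\mu=0$, then (b) shows that $\bar x$ is also a cluster point of $y^k$, and $F(y^k)\to F^*$. In either case, $\bar x$ is a solution by lower semicontinuity. The sequence $D_H(\bar x,x^k)$ is thus nonincreasing. By (a) and $D_H\le(1+a)D_h$, it tends to zero along a subsequence, so it tends to zero. Now \eqref{yx} and (b) give $x^k\to\bar x$ and $y^k\to\bar x$. \qed

\begin{remark}
The proof of \cite[Theorem A.1]{MXZ25} infers the Cauchy property from $\|x^{k+1}-x^k\|\to0$, which is not sufficient in general. The argument above proves convergence of the BPRS iterates under the assumptions of Theorem \ref{thm:conv} and does not use that theorem.
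\end{remark}

\subsection{The Shortest Possible Period}

\begin{theorem}\label{thm:period}
Let Assumption \ref{ass} hold and let $\lambda\in(0,2]$. If \eqref{alg} has an orbit of least period $T\ge2$, then $\omega\ge T/(T-1)$.
\end{theorem}

\begin{proof}
Suppose that $\omega<T/(T-1)$. All sums below run over one period. Summing \eqref{I3} shows that
\[
Q:=F(w)-\frac1T\sum_kG_k(w)
\]
does not depend on $w\in\dom h\cap\dom f$. Taking $w=y^k$ gives $F(y^k)\ge Q+D_g(y^k,x^k)/T$. If $\mu>0$, taking $w=x^{k+1}$ gives $F(x^{k+1})\ge Q+D_f(x^{k+1},y^k)/T$. Summing \eqref{I4}, we obtain
\begin{align*}
0&\ge\sum_k\Big[\nu\big(F(y^k)-Q+\Delta_k\big)+\mu\big(F(x^{k+1})-Q\big)+\nu D_h(x^{k+1},y^k)-\mu D_f(x^{k+1},y^k)\Big]\\
&\ge\sum_k\Big[\nu\Big(1-\frac{T-1}Ta\Big)D_h(y^k,x^k)+\Big(\nu-\frac{T-1}T\mu b\Big)D_h(x^{k+1},y^k)\Big].
\end{align*}
Both coefficients are positive. Hence $y^k=x^k$ for all $k$, so $z^k$ is constant, a contradiction.
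\end{proof}

\section{The Upper Bound for the Last Iterate of BDRS}\label{app:rate}

We complete the proof of Theorem \ref{thm:rate}. The argument uses earlier iterates as comparison points, a standard device in last-iterate analysis; see, e.g., \cite{SZ13,LH26}.

Let $\lambda=1$ and $a\le1$. Then $R_k\ge0$, and \eqref{I2} followed by \eqref{I1} gives
\begin{equation}\label{chain}
D_h(w,x^{k+1})\le D_h(w,y^k)+D_g(w,x^k)\le D_h(w,x^k)+F(w)-F(y^k)-\Delta_k.
\end{equation}
Put
\[
\Phi_k=F(y^k)-F^*,\qquad\sigma_k=D_g(y^k,x^k),\qquad E_k=\Phi_k+\Delta_k,\qquad W_j=\sum_{k=j}^NE_k.
\]
Relative smoothness gives $\Delta_k\ge\kappa\sigma_k\ge0$, where $\kappa=1/a-1$. Summing \eqref{chain} at $w=x^*$ yields $W_0\le D_h(x^*,x^0)$.

Now fix $j<N$ and take $w=y^j$. The first inequality in \eqref{chain} with $k=j$ gives $D_h(y^j,x^{j+1})\le\sigma_j$. Summing \eqref{chain} over $k=j+1,\dots,N$ then yields
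\[
W_{j+1}\le(N-j)\Phi_j+\sigma_j.
\]
With $i=N-j$, it follows that
\[
E_j\ge\Phi_j+\kappa\sigma_j\ge\min\Big\{\frac1i,\kappa\Big\}(i\Phi_j+\sigma_j)\ge\min\Big\{\frac1i,\kappa\Big\}W_{j+1}.
\]
Since $W_j=E_j+W_{j+1}$, this means that $W_{j+1}\le\max\{i/(i+1),a\}\,W_j$. Applying this for $j=0,\dots,N-1$, we conclude that
\[
F(y^N)-F^*\le W_N\le C_N(a)\,W_0\le C_N(a)\,D_h(x^*,x^0).
\]
This is the upper bound in Theorem \ref{thm:rate}. \qed

\end{document}
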